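\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\nnz}{\operatorname{nnz}}

\begin{document}

\title{On the deterministic computation of the mean of multivariate truncated normal distributions in nearly linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The mean of a multivariate normal distribution truncated to a box is usually estimated by sampling. Koutroumbas, Themelis and Rontogiannis introduced a deterministic iteration for this task. They proved that it converges geometrically to a unique fixed point when the truncation is one-sided and $\Sigma^{-1}$ is diagonally dominant. That fixed point, however, is in general not the mean. We construct a modification of their mapping which is a contraction for every positive definite $\Sigma$ and every box, and whose fixed point is within $\eps\sqrt{\Sigma_{ii}}$ of the true mean in each coordinate $i$, for any prescribed $\eps$. An iteration costs $\nnz(\Sigma^{-1})\log^{O(1)}(2n)\,(\Gamma/\eps)^{O(\Gamma^2)}$ operations, where $\nnz$ counts nonzero entries and $\Gamma$ is a condition number. This number is bounded independently of the dimension $n$ under diagonal dominance with a fixed relative margin and, without dominance, for well-conditioned lattice and mean-field matrices. For these classes the true mean is therefore approximated deterministically in time nearly linear in the size of the input and polynomial in $1/\eps$.
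\end{abstract}

\section{Introduction}

Censored regression, probit models and constrained Bayesian estimation all call for the mean $\bm m$ of a normal vector $\bm x\sim{\cal N}(\bm\mu,\Sigma)$ conditioned on $a_i\le x_i\le b_i$, $i=1,\ldots,n$. The truncation of a coordinate is {\em one-sided} if one of its endpoints is finite and {\em two-sided} if both are.

The available methods fall into three groups. Moment formulas such as \cite{Tallis} reduce the problem to high-dimensional integrals, for which fast deterministic methods exist under low-rank structure \cite{Huang}. Sampling methods \cite{Robert,Botev} are general, but their guarantees are probabilistic. Fixed point methods \cite{KTR,EP} are fast and deterministic, but they have a systematic error that further iterations do not reduce.

Our starting point is the scheme of Koutroumbas, Themelis and Rontogiannis \cite{KTR}, which replaces each draw of the Gibbs sampler of \cite{Robert} by a conditional mean. Their main theorem gives geometric convergence to a unique fixed point, for one-sided truncation and diagonally dominant $\Sigma^{-1}$. They examine the distance of this point from $\bm m$ only experimentally. The convergence side of the question is now well understood. The scheme is an instance of coordinate ascent variational inference, analyzed for log-concave targets in \cite{AL}. It is also cyclic coordinate descent on a positive definite quadratic plus a separable convex function. Such iterations converge geometrically without diagonal dominance \cite{Li}, and Park \cite{Park} has determined the sharp factor. These results do not bring the limit any closer to $\bm m$.

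Deterministic algorithms with prescribed accuracy have been obtained for related problems. For continuous variables, Gamarnik and Smedira \cite{GS} treat nearly constant potentials on hypergraphs of bounded degree, and Barvinok \cite{Barv} treats weak local Lipschitz perturbations of the standard normal law. Both algorithms take quasi-polynomial time. For finite spin systems, polynomial-time algorithms are known for bounded degree (see, e.g., \cite{FGWWY}) and for zero-field Ising models with couplings of size $O(1/n)$ \cite{Yi}. The closest result is that of Yin and Zhang \cite{YZ}, who remove the degree restriction for weakly interacting finite spin systems and for several classical models in their uniqueness regimes. We know of no published deterministic algorithm that approximates $\bm m$ in time polynomial in $n$ and $1/\eps$, even for diagonally dominant matrices with a fixed margin.

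The present work provides one, and its dependence on the size of the input is nearly linear. Theorem 1 keeps the conclusion of the theorem of \cite{KTR}, for a modified mapping, and drops both of its hypotheses. Its new content is that the fixed point is arbitrarily close to $\bm m$, while an iteration needs only $(\Gamma/\eps)^{O(\Gamma^2)}\log(2n)$ multiplications by $\Sigma^{-1}$.

Several ideas are borrowed. We use the Hubbard--Stratonovich transformation followed by Langevin dynamics, a route related to that of Montanari and Ren \cite{MR} for Ising models. Langevin algorithms with quasi-random inputs are studied in \cite{Liu}, and coordinatewise bounds on their discretization bias in \cite{CCNW}. Our cubature rule combines the block-by-block derandomization of Ajtai and Wigderson \cite{AW} (see also \cite{GMRTV}) with almost independent binary digits, as in \cite{EGLNV}. The main step is to show that the output of the dynamics has summable mixed derivatives, uniformly in $n$, and that all such functions can be integrated with very few explicit points.

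Section 2 fixes the notation and recalls the scheme of \cite{KTR}. Section 3 defines the new scheme, and Section 4 proves the main theorem. Section 5 bounds $\Gamma$ and compares the two schemes on the exponential correlation matrix. Concluding remarks are given in Section 6, and two proofs are deferred to the appendix.

\section{Preliminaries and previous work}

Let $B=[a_1,b_1]\times\cdots\times[a_n,b_n]$, with $-\infty\le a_i<b_i\le+\infty$. We write ${\cal N}_B(\bm\mu,\Sigma)$ for the normal distribution conditioned on $B$, and $\bm m$ for its mean. By the Brascamp--Lieb inequality \cite{BL}, conditioning a normal distribution on a convex set does not increase its covariance matrix:
\begin{equation}\label{BL}
\operatorname{Cov}(\bm x)\preceq\Sigma,\qquad \bm x\sim{\cal N}_B(\bm\mu,\Sigma).
\end{equation}

The input consists of $\bm\mu$, $B$ and $Q=\Sigma^{-1}$. For a matrix, $\|\cdot\|_\infty$ is the largest absolute row sum. The standard normal density and distribution function are $\phi$ and $\Phi$, and $C$ denotes absolute constants. An {\em operation} is an arithmetic operation, a comparison, or an evaluation of an elementary function, of $\Phi$ or of $\Phi^{-1}$.

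The mapping $T$ of \cite{KTR} takes $T_i(\bm w)$ to be the mean of ${\cal N}_{[a_i,b_i]}(\mu_i^*(\bm w),\sigma_i^{*2})$, where
\begin{equation}\label{T}
\sigma_i^{*2}=1/Q_{ii},\qquad \mu_i^*(\bm w)=w_i-\sigma_i^{*2}\,[Q(\bm w-\bm\mu)]_i .
\end{equation}
Suppose that the truncation is one-sided and that $Q_{ii}>\sum_{j\ne i}|Q_{ij}|$ for all $i$. It is shown in \cite[Proposition 6 and Theorem 1]{KTR} that $T$ is then an $l_\infty$ contraction, and that the Gauss--Seidel iteration based on $T$ converges geometrically to its fixed point.

Define
$$\tau=(2\|Q\|_\infty)^{-1/2},\qquad A=I-\tau^2Q,\qquad \kappa=2\|Q\|_\infty/\lambda_{\min}(Q)\ge2 .$$
Note that $\tau\le\sigma_i^*\le\sqrt{\Sigma_{ii}}$. The substitution $\bm x\mapsto(\bm x-\bm\mu)/\tau$ maps boxes to boxes and leaves $A$ and $\kappa$ unchanged. Unless stated otherwise, we work in these {\em normalized coordinates}. Thus $\bm\mu=\bm0$, $\|Q\|_\infty=1/2$, $\|\Sigma\|_2=\kappa$, and
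\begin{equation}\label{A}
A=I-Q\succeq\tfrac12I,\qquad \|A\|_2=1-1/\kappa,\qquad \|A\|_\infty\le\tfrac32 .
\end{equation}
The mean of ${\cal N}_{[a_i,b_i]}(\theta,1)$ is
$$g_i(\theta)=\theta+\frac{\phi(a_i-\theta)-\phi(b_i-\theta)}{\Phi(b_i-\theta)-\Phi(a_i-\theta)},$$
and we put $g(\bm\theta)=[g_1(\theta_1),\ldots,g_n(\theta_n)]^T$.

\section{The proposed scheme}

The mapping $\bm w\mapsto g(A\bm w)$ is $T$ with every $\sigma_i^*$ in (\ref{T}) replaced by $\tau$. We relax this mapping, perturb its argument in a prescribed way, and average over a short list of perturbations. The parameters are governed by the following quantity.

\medskip\noindent{\em Definition 1:} Let $H_0=I$ and, for $k\ge1$,
$$(H_k)_{ij}=\sup\big|(D_kA\,D_{k-1}A\cdots D_1A)_{ij}\big|,$$
where the supremum is over all diagonal matrices $D_1,\ldots,D_k$ with entries in $[0,1]$. Set
$$\Gamma=\sum_{k\ge0}\|H_k\|_\infty .$$

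By (\ref{A}), $(1-1/\kappa)^k\le\|H_k\|_\infty\le n(1-1/\kappa)^k$. Hence
$$2\le\kappa\le\Gamma\le n\kappa,$$
so $\Gamma$ is finite for every positive definite $\Sigma$. It need not be computed: the construction and the results of Section 4 remain valid with any upper bound in place of $\Gamma$.

Given $\eps\in(0,1/2]$, let
\begin{equation}\label{par}
\begin{gathered}
q=\lceil2\log_2(80\Gamma/\eps)\rceil,\qquad \delta=2^{-q},\qquad P=\lceil\Gamma\log(8\Gamma^2/\eps)\rceil,\\
p=P/\delta,\qquad N=n(p+1),\qquad r=1/(3072\,\Gamma^2).
\end{gathered}
\end{equation}

Split $\bm\xi\in\RR^N$ into vectors $\bm\xi_u\in\RR^n$, $u=0,\delta,2\delta,\ldots,P$. Put $\bm\eta(0)=\bm\xi_0$ and
\begin{equation}\label{ou1}
\bm\eta(u)=e^{-1}\bm\eta(u-1)+\sqrt{1-e^{-2}}\;\bm\xi_u,\qquad u=1,\ldots,P.
\end{equation}
Then, successively for $s=2^{-1},\ldots,2^{-q}$ and for the odd multiples $u$ of $s$ in $(0,P)$, put
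\begin{equation}\label{ou2}
\bm\eta(u)=\frac{\bm\eta(u-s)+\bm\eta(u+s)}{2\cosh s}+\sqrt{\tanh s}\;\bm\xi_u .
\end{equation}
This is L\'evy's midpoint construction for the stationary Ornstein--Uhlenbeck process with covariance $e^{-|u-u'|}I$. Indeed, given that process on the grid of mesh $2s$, its values at the midpoints are independent, with the conditional means and variances shown in (\ref{ou2}). So a standard normal $\bm\xi$ produces exactly this process on the grid of mesh $\delta$.

Let $R=A^{1/2}$ and $R_0=\sum_{k=0}^q\binom{1/2}{k}(-Q)^k$. Since $|\binom{1/2}{k}|\le1/2$ for $k\ge1$,
\begin{equation}\label{R}
\|R_0\|_\infty\le\tfrac32,\qquad \|R-R_0\|_\infty\le\delta .
\end{equation}
The perturbations are $\bm\zeta^{(t)}=R_0\bm\eta(t\delta)$. For $\bm w\in\RR^n$, define $\bm v^{(t)}=\bm v^{(t)}(\bm w,\bm\xi)$ by
\begin{equation}\label{inner}
\bm v^{(0)}=\bm w,\qquad \bm v^{(t+1)}=(1-\delta)\bm v^{(t)}+\delta\,g\big(A\bm v^{(t)}+\bm\zeta^{(t)}\big),\quad 0\le t<p .
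\end{equation}
Finally, let $\Xi$ be the list of $M$ points of $\RR^N$ given by Proposition 2 below for the parameters $N,r,\eps$. The proposed algorithm is
\begin{equation}\label{S}
\bm w(k+1)=S_\eps(\bm w(k)),\qquad S_\eps(\bm w)=\frac1M\sum_{\bm\xi\in\Xi}\bm v^{(p)}(\bm w,\bm\xi).
\end{equation}
It involves no sampling, and the list $\Xi$ depends only on $n$, $\Gamma$ and $\eps$.

\section{Convergence issues}

We begin with a definition and two auxiliary results, both proved in the appendix.

\medskip\noindent{\em Definition 2:} A smooth function $F:\RR^N\to\RR$ is {\em admissible} if each of its partial derivatives of positive order is bounded. For $U\subseteq\{1,\ldots,N\}$ write $\partial_U=\prod_{j\in U}\partial/\partial\xi_j$, and set
$$[F]_r=\sum_{U\ne\emptyset}r^{|U|}\sup_{\bm\xi}|\partial_UF(\bm\xi)| .$$

\noindent{\em Proposition 1:} For all $i$ and $\theta$, we have $0\le g_i'(\theta)\le1$ and $|g_i^{(k)}(\theta)|\le4^kk!$ for $k\ge1$.

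\medskip\noindent{\em Proposition 2:} Let $N\ge1$ and $r,\eps\in(0,1/2]$. There is a list $\Xi$ of $M\le(r\eps)^{-C/r}\log(2N)$ points of $\RR^N$ such that every admissible $F$ satisfies
$$\Big|\frac1M\sum_{\bm\xi\in\Xi}F(\bm\xi)-E_{\bm\xi\sim{\cal N}(\bm0,I)}F(\bm\xi)\Big|\le\eps\,[F]_r .$$
Each coordinate of each point can be computed deterministically in $(r\eps)^{-C/r}\log^C(2N)$ operations.

\medskip
The argument has three parts. We show that (a) $S_\eps$ is a contraction, (b) with normal perturbations, (\ref{inner}) almost preserves $\bm m$ on average, and (c) Proposition 2 allows this average to be taken over $\Xi$. All three parts rest on one estimate. In its statement, absolute values and inequalities between vectors are entrywise.

\medskip\noindent{\em Proposition 3:} Let $G_t=\sum_{k=0}^t\binom tk\delta^k(1-\delta)^{t-k}H_k$. Suppose that
\begin{equation}\label{rec}
\bm e^{(t+1)}=\big((1-\delta)I+\delta D_tA\big)\bm e^{(t)}+\delta\bm f^{(t)},
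\end{equation}
where the $D_t$ are diagonal with entries in $[0,1]$. Then
\begin{equation}\label{duh}
|\bm e^{(t)}|\le G_t|\bm e^{(0)}|+\delta\sum_{s=0}^{t-1}G_{t-1-s}|\bm f^{(s)}| .
\end{equation}
Moreover,
\begin{equation}\label{G}
\|G_t\|_\infty\le\Gamma\exp(-t\delta/\Gamma),\qquad \delta\sum_{t\ge0}\|G_t\|_\infty\le\Gamma .
\end{equation}

{\em Proof:} Expanding a product of $t$ matrices of the form $(1-\delta)I+\delta DA$ shows that it is bounded entrywise by $G_t$. Iterating (\ref{rec}) then gives (\ref{duh}).

Put $h_k=\|H_k\|_\infty$ and $\bar h_k=\sum_{l\ge k}h_l$. Since $H_{k+l}\le H_kH_l$ entrywise, we have $\bar h_k\le\Gamma h_k$. Therefore $\bar h_{k+1}=\bar h_k-h_k\le(1-1/\Gamma)\bar h_k$, and so $h_k\le\Gamma(1-1/\Gamma)^k$. The binomial theorem now yields $\|G_t\|_\infty\le\Gamma(1-\delta/\Gamma)^t$. The second bound in (\ref{G}) follows from $\sum_{t\ge k}\binom tk(1-\delta)^{t-k}=\delta^{-k-1}$. Q.E.D.

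\medskip\noindent{\em Proposition 4:} $S_\eps$ is an $l_\infty$ contraction on $\RR^n$ with modulus at most $1/2$.

{\em Proof:} Fix $\bm\xi$. By Proposition 1 and the mean value theorem, the difference $\bm v^{(t)}(\bm w,\bm\xi)-\bm v^{(t)}(\bm w',\bm\xi)$ satisfies (\ref{rec}) with $\bm f^{(t)}=\bm0$. By (\ref{par}) and (\ref{G}),
\begin{equation}\label{Gp}
\|G_p\|_\infty\le\Gamma\exp(-P/\Gamma)\le\frac{\eps}{8\Gamma}\le\frac12 .
\end{equation}
Apply (\ref{duh}) and average over $\Xi$. Q.E.D.

\medskip\noindent{\em Proposition 5:} If $\bm\xi\sim{\cal N}(\bm0,I)$, then $\|E\,\bm v^{(p)}(\bm m,\bm\xi)-\bm m\|_\infty\le\eps/4$.

{\em Proof:} (a) We first construct a process whose mean is exactly $\bm m$. Regard $\bm\eta$ as the stationary solution of $d\bm\eta=-\bm\eta\,du+\sqrt2\,d\bm W$, where $\bm W$ is a standard Brownian motion. Take $\bm x\sim{\cal N}_B(\bm0,\Sigma)$ independent of $\bm\eta$, and solve the ordinary differential equation
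\begin{equation}\label{ode}
\bm z'(u)=-\bm z(u)+g(\bm y(u)),\qquad \bm y(u)=A\bm z(u)+R\bm\eta(u),\qquad \bm z(0)=\bm x .
\end{equation}
The solution exists for all $u\ge0$ because $g$ is Lipschitz.

Since $Q+A=I$, the joint density of $\bm x$ and $\bm y(0)=A\bm x+R\bm\eta(0)$ is proportional to
$$\exp\big(-\tfrac12\bm x^T\bm x+\bm x^T\bm y-\tfrac12\bm y^TA^{-1}\bm y\big),\qquad \bm x\in B,\ \bm y\in\RR^n .$$
Hence $E[\bm x\,|\,\bm y(0)]=g(\bm y(0))$, and $\bm y(0)$ has a density $\exp(-V)$ with $\nabla V(\bm y)=A^{-1}\bm y-g(\bm y)$. On the other hand, (\ref{ode}) gives
$$d\bm y=(-\bm y+Ag(\bm y))\,du+\sqrt2R\,d\bm W=-A\nabla V(\bm y)\,du+\sqrt2R\,d\bm W .$$
Thus $R^{-1}\bm y$ is the Langevin diffusion for the potential $V(R\,\cdot)$. Its drift is Lipschitz and it starts in its invariant distribution, so $\bm y$ is stationary. Consequently
\begin{equation}\label{exact}
E\bm z(u)=A^{-1}E\bm y(u)=A^{-1}E\bm y(0)=\bm m,\qquad u\ge0 .
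\end{equation}

(b) We now compare $\bm z$ with (\ref{inner}). For a random vector write $\|\bm f\|_*=\max_iE|f_i|$. We have
$$\bm z'=-\nabla V(\bm y)+R^{-1}\bm\eta,\qquad \nabla V(\bm y(0))=E[R^{-1}\bm\eta(0)\,|\,\bm y(0)] .$$
The $i$-th coordinate of $R^{-1}\bm\eta(u)$ has variance $(A^{-1})_{ii}\le2$. By stationarity of $\bm y$ and Jensen's inequality, $\|\bm z'(u)\|_*\le2\sqrt2<3$. For $0\le s\le\delta$ we therefore have
$$\|\bm z(u+s)-\bm z(u)\|_*\le3\delta,\qquad \|R(\bm\eta(u+s)-\bm\eta(u))\|_*\le\sqrt{2\delta},$$
where the second bound uses the variance $2(1-e^{-s})A_{ii}\le2\delta$.

Define
$$\bm f^{(t)}=\frac1\delta\int_0^\delta\Big(\bm z'(t\delta+s)+\bm z(t\delta)-g\big(A\bm z(t\delta)+\bm\zeta^{(t)}\big)\Big)\,ds .$$
Substitute (\ref{ode}) for $\bm z'$. The two increment bounds, together with (\ref{A}), (\ref{R}) and $|g_i'|\le1$, give
$$\|\bm f^{(t)}\|_*\le3\delta+\tfrac32\cdot3\delta+\sqrt{2\delta}+\delta\le10\sqrt\delta .$$
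The error $\bm e^{(t)}=\bm z(t\delta)-\bm v^{(t)}(\bm m,\bm\xi)$ satisfies (\ref{rec}) with these $\bm f^{(t)}$. By (\ref{BL}), $\|\bm e^{(0)}\|_*\le\sqrt\kappa\le\Gamma$. The matrices $G_t$ are not random, so we may take expectations in (\ref{duh}). With (\ref{G}), (\ref{Gp}) and (\ref{par}) this yields
$$\|\bm e^{(p)}\|_*\le\frac{\eps}{8\Gamma}\,\Gamma+10\Gamma\sqrt\delta\le\frac\eps4 .$$
The claim follows from (\ref{exact}). Q.E.D.

\medskip\noindent{\em Proposition 6:} For every $\bm w$, $i$ and $t\le p$, the function $v_i^{(t)}(\bm w,\cdot)$ is admissible and
$$[v_i^{(t)}(\bm w,\cdot)]_r\le\nu:=\frac1{256\,\Gamma}.$$

{\em Proof:} Admissibility follows inductively from Proposition 1 and the chain rule.

Each $\eta_i(u)$ is a linear form in $\bm\xi$. By (\ref{ou1}), the $l_1$ norm of its coefficients is at most $1/(1-e^{-1})$ at integer times. Each level of (\ref{ou2}) increases the largest such norm by at most $\sqrt s$. The norm is thus always at most
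$$\frac1{1-e^{-1}}+\sum_{l\ge1}2^{-l/2}<4,$$
and (\ref{R}) gives $[\zeta_i^{(t)}]_r\le6r=\nu/(2\Gamma)$.

We use induction on $t$. The case $t=0$ is clear, since $\bm v^{(0)}$ does not depend on $\bm\xi$. Assume the bound for all $s<t$, and put $\bm\theta^{(s)}=A\bm v^{(s)}+\bm\zeta^{(s)}$. Then $[\theta_i^{(s)}]_r\le\frac32\nu+6r\le2\nu$ for $s<t$.

For $U\ne\emptyset$, apply $\partial_U$ to (\ref{inner}). The vectors $\partial_U\bm v^{(s)}$ satisfy (\ref{rec}) with zero initial value, with $D_s=\operatorname{diag}(g_i'(\theta_i^{(s)}))$, and with
$$f_{U,i}^{(s)}=g_i'(\theta_i^{(s)})\,\partial_U\zeta_i^{(s)}+\sum_{k\ge2}g_i^{(k)}(\theta_i^{(s)})\sum_{\{U_1,\ldots,U_k\}}\ \prod_{l=1}^k\partial_{U_l}\theta_i^{(s)} .$$
The inner sum runs over the unordered partitions of $U$ into $k$ nonempty blocks. Each such partition occurs $k!$ times in the expansion of $[\theta_i^{(s)}]_r^k$. Proposition 1 therefore gives
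$$\sum_{U\ne\emptyset}r^{|U|}\sup_{\bm\xi}|f_{U,i}^{(s)}|\le6r+\sum_{k\ge2}(8\nu)^k\le6r+128\nu^2=\frac\nu\Gamma .$$
The matrices $G_t$ depend on neither $\bm\xi$ nor $U$. We may thus take suprema in (\ref{duh}), multiply by $r^{|U|}$ and sum over $U$. By (\ref{G}), the result is $[v_i^{(t)}]_r\le\Gamma\cdot\nu/\Gamma=\nu$. Q.E.D.

\medskip
The main result is stated in the original coordinates.

\medskip\noindent{\em Theorem 1:} Let $\Sigma$ be any positive definite matrix, let $\bm\mu$ and the box $B$ be arbitrary, and let $\eps\in(0,1/2]$.

(i) From every starting point, the algorithm $\bm w(k+1)=S_\eps(\bm w(k))$ converges geometrically to the unique fixed point $\bm w_\eps$ of $S_\eps$:
$$\|\bm w(k)-\bm w_\eps\|_\infty\le2^{-k}\|\bm w(0)-\bm w_\eps\|_\infty .$$

(ii) The fixed point satisfies $|w_{\eps,i}-m_i|\le\eps\tau\le\eps\sqrt{\Sigma_{ii}}$ for every $i$.

(iii) Each iteration is deterministic and takes at most
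$$\nnz(\Sigma^{-1})\,\log^C(2n)\,(\Gamma/\eps)^{C\Gamma^2}$$
operations, where $C$ is an absolute constant.

(iv) If $\eps=2^{-k-1}$ is used to compute $\bm w(k+1)$, the iterates converge to the mean itself:
$$\|\bm w(k)-\bm m\|_\infty\le2^{-k}\big(\|\bm w(0)-\bm m\|_\infty+k\tau/2\big).$$

{\em Proof:} We work in normalized coordinates, where $\tau=1$. Part (i) follows from Proposition 4 and Banach's fixed point theorem.

By Propositions 2 and 6, $\|S_\eps(\bm m)-E\bm v^{(p)}(\bm m,\bm\xi)\|_\infty\le\eps\nu\le\eps/4$. Proposition 5 then gives $\|S_\eps(\bm m)-\bm m\|_\infty\le\eps/2$. Combining this with Proposition 4, we obtain
\begin{equation}\label{key}
\|S_\eps(\bm w)-\bm m\|_\infty\le\tfrac12\|\bm w-\bm m\|_\infty+\tfrac\eps2,\qquad \bm w\in\RR^n .
\end{equation}
Taking $\bm w=\bm w_\eps$ proves (ii), and induction on $k$ proves (iv).

For (iii), note that $p,q\le(\Gamma/\eps)^C$. Hence $M\le(\Gamma/\eps)^{C\Gamma^2}\log(2n)$. Each of the $M$ runs of (\ref{inner}) takes $O(pq)$ multiplications of a vector by $Q$ and $O(npq)$ further operations. The cost of producing the $N=n(p+1)$ coordinates of its point is bounded in Proposition 2. Since $\nnz(Q)\ge n$, the bound follows. Q.E.D.

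\medskip
The number of iterations has no explicit dependence on $n$. To see this, recall from the proof of Proposition 5 that $\bm m=Eg(\bm y(0))$ in normalized coordinates. The vector $\bm y(0)$ has mean $A\bm m$ and coordinate variances at most $\kappa+1\le\Gamma^2$. It follows that $\bm m=g(\bm0)+DA\bm m+\bm f$, with $D$ as in Definition 1 and $\|\bm f\|_\infty\le\Gamma$. Thus $\|\bm m\|_\infty\le\Gamma(\|g(\bm0)\|_\infty+\Gamma)$. By (\ref{key}), the algorithm started at $\bm0$ is within $2\eps$ of $\bm m$ after
$$O\big(\log((\Gamma+\|g(\bm0)\|_\infty)/\eps)\big)$$
iterations.

\section{Assessment of the cost and the accuracy}

Whenever $\Gamma$ is bounded, the cost in Theorem 1 is nearly linear in $\nnz(\Sigma^{-1})$ and polynomial in $1/\eps$. We give three such classes. The first is the class considered in \cite{KTR}. The other two require no dominance. The bounds are invariant under scaling of $Q$, so they apply in the original coordinates.

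\medskip\noindent{\em Proposition 7:} (a) If $\gamma=\min_i\big(Q_{ii}-\sum_{j\ne i}|Q_{ij}|\big)>0$, then
$$\Gamma\le2\|Q\|_\infty/\gamma .$$

(b) Let the coordinates be indexed by distinct points of $\mathbb Z^d$, and let $Q_{ij}=0$ whenever $\|i-j\|_\infty>\ell$, where $\ell\ge1$. Then
$$\Gamma\le d!\,(2\ell)^d\kappa^{d+1}.$$

(c) If $|Q_{ij}|\le\beta\|Q\|_\infty/n$ for all $i\ne j$, then
$$\Gamma\le\kappa+\beta\kappa^2+\beta^2\kappa^3 .$$

{\em Proof:} Normalize $\|Q\|_\infty=1/2$, and put $\alpha=\|A\|_2=1-1/\kappa$.

(a) Here $\|A\|_\infty=1-\gamma$. Since $H_k\le|A|^k$ entrywise, $\Gamma\le1/\gamma$.

(b) Each row of $H_k$ has at most $(2\ell k+1)^d\le(2\ell)^dd!\binom{k+d}{d}$ nonzero entries, and each entry is at most $\alpha^k$. Now use $\sum_k\binom{k+d}{d}\alpha^k=\kappa^{d+1}$.

(c) Write $A=A_0+A_1$, where $A_0$ is the diagonal part. The entries of $A_0$ lie in $[0,\alpha]$. The entries of $A_1$ are at most $\beta/n$ in absolute value, so its rows and columns have $l_2$ norm at most $\beta/\sqrt n$.

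Expand $D_kA\cdots D_1A$ and group the terms by the first and last positions at which $A_1$ occurs. The term without $A_1$ is diagonal, with entries at most $\alpha^k$. The $k$ terms with one occurrence have entries at most $\alpha^{k-1}\beta/n$. In each of the remaining $\binom k2$ groups, the factors between the two positions sum back to matrices $D_lA$, whose spectral norms are at most $\alpha$. By the Cauchy--Schwarz inequality, the entries of such a group are at most $\alpha^{k-2}\beta^2/n$. Hence
$$\|H_k\|_\infty\le\alpha^k+k\beta\alpha^{k-1}+\tbinom k2\beta^2\alpha^{k-2},$$
and summation over $k$ completes the proof. Q.E.D.

\medskip
The test case of \cite{KTR} is the exponential correlation matrix $\Sigma_{ij}=\rho^{|i-j|}$, with $0<\rho<1$ and $n\ge2$. The matrix $(1-\rho^2)\Sigma^{-1}$ is tridiagonal, with diagonal $(1,1+\rho^2,\ldots,1+\rho^2,1)$ and off-diagonal entries $-\rho$. Proposition 7(a) gives
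$$\Gamma\le2\Big(\frac{1+\rho}{1-\rho}\Big)^2$$
for all $n$. The next result shows that the discrepancy observed experimentally in \cite{KTR} is a true bias. No sharper convergence analysis of $T$ itself could therefore yield part (ii) of Theorem 1.

\medskip\noindent{\em Proposition 8:} For this $\Sigma$, with $\bm\mu=\bm0$ and $B=[a,\infty)^n$, the fixed point $\bm w^*$ of $T$ satisfies $w_i^*<m_i$ for every $i$.

{\em Proof:} We have $T_i=\mu_i^*+\sigma_i^*\lambda((a-\mu_i^*)/\sigma_i^*)$, where $\lambda=\phi/(1-\Phi)$ satisfies $0<\lambda'<1$ and $\lambda''>0$ \cite{Samp}. So $T_i$ is an increasing and strictly convex function of $\mu_i^*$. Also, $\mu_i^*$ is a nonzero linear form with nonnegative coefficients. It follows that $T$ preserves the entrywise order. Since $T_i(\bm x)$ is the conditional mean of $x_i$ given the other coordinates, Jensen's inequality gives $m_i=E\,T_i(\bm x)>T_i(\bm m)$. Thus
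$$\bm m>T(\bm m)\ge T^2(\bm m)\ge\cdots,$$
and this sequence converges to $\bm w^*$ because $T$ is a contraction \cite{KTR}. Q.E.D.

\section{Conclusions}

Relaxing the mapping of \cite{KTR} and averaging it over an explicit list of perturbations gives a contraction whose fixed point is arbitrarily close to the mean of the truncated normal distribution. This holds for every covariance matrix and every box. For bounded $\Gamma$, the cost is nearly linear in the size of the input and polynomial in $1/\eps$.

The result is a worst-case guarantee. The constant in the exponent is large, and we make no claim that the scheme competes with sampling in practice. We have also not shown that a bounded spectral condition number alone suffices for polynomial time.

\section*{Appendix}

\noindent{\em Proof of Proposition 1:}

Let $x\sim{\cal N}_{[a_i,b_i]}(\theta,1)$, $X=x-g_i(\theta)$ and $\psi(s)=\log Ee^{sX}$. Exponential tilting shifts the parameter $\theta$, so $\psi'(s)=g_i(\theta+s)-g_i(\theta)$. In particular $g_i'(\theta)=\operatorname{Var}X$, which lies in $[0,1]$ by (\ref{BL}). As this holds for every $\theta$, we get $\psi(s)\le s^2/2$ for real $s$.

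For complex $s$ with $|s|\le1/2$, using $EX=0$,
$$|Ee^{sX}-1|\le E\big(e^{|X|/2}-1-|X|/2\big)\le2E\big(\cosh(X/2)-1\big)\le2(e^{1/8}-1)<0.27 .$$
Thus $\psi$ is analytic on this disc and bounded there by $1/2$. Cauchy's estimate gives
$$|g_i^{(k)}(\theta)|=|\psi^{(k+1)}(0)|\le2^k(k+1)!\le4^kk!.\qquad\text{Q.E.D.}$$

\medskip\noindent{\em Proof of Proposition 2:}

We use the almost independent sample spaces of Naor and Naor \cite{NN}; see also \cite{ABNNR}. For all $J,k\ge1$ there is a list of at most $2^{Ck}\log(2J)$ strings in $\{0,1\}^J$ with the following property. In a uniformly chosen string of the list, any $l\le k$ positions take any prescribed values with probability within a factor $1\pm2^{-k}$ of $2^{-l}$. Each bit can be computed deterministically in $(2^k\log(2J))^C$ operations. We call this a {\em $(J,k)$-list}. If $E'$ denotes the average over the list and $E$ the average over all strings, then
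\begin{equation}\label{nn}
|E'\varphi-E\varphi|\le2^{-k}E|\varphi|\qquad\text{for every function $\varphi$ of at most $k$ bits.}
\end{equation}

Below we describe a point in terms of uniform choices from such lists. The list $\Xi$ is obtained by enumerating all the choices. By homogeneity, it suffices to obtain error $\eps$ when $[F]_r\le1$.

\smallskip
(A) {\em Reduction of the dimension.} Let $d=\lceil\log_2(4/(\eps r^2))\rceil$ and $N'=2^d$. A string from an $(Nd,2d)$-list, cut into $N$ blocks of $d$ bits, defines a map $\pi:\{1,\ldots,N\}\to\{1,\ldots,N'\}$. By (\ref{nn}), $\Pr(\pi(j)=\pi(k))\le2/N'$ for $j\ne k$.

Put $F_\pi(\bm z)=F(z_{\pi(1)},\ldots,z_{\pi(N)})$. By the chain rule, $\partial_{U'}F_\pi$ is the sum of the $\partial_UF$ over the sets $U$ that $\pi$ maps bijectively onto $U'$. Hence $[F_\pi]_r\le1$.

For centered normal vectors $\bm\xi,\bm\xi'$ with covariance matrices $\Lambda,\Lambda'$, we have
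$$|EF(\bm\xi')-EF(\bm\xi)|\le\tfrac12\sum_{j,k}|\Lambda'_{jk}-\Lambda_{jk}|\,\sup|\partial_j\partial_kF| .$$
This follows by taking them independent, differentiating $EF(\sqrt s\,\bm\xi'+\sqrt{1-s}\,\bm\xi)$ in $s$ and integrating by parts. Apply it with $\bm\xi$ and $\bm z$ standard normal and $\xi'_j=z_{\pi(j)}$. The diagonals of $\Lambda$ and $\Lambda'$ agree, so
$$|EF_\pi(\bm z)-EF(\bm\xi)|\le\sum_{j<k:\ \pi(j)=\pi(k)}\sup|\partial_j\partial_kF| .$$
The average of the right side over $\pi$ is at most $2/(N'r^2)\le\eps/2$.

There are at most $(r\eps)^{-C}\log(2N)$ choices of $\pi$. It thus remains to find $(r\eps)^{-C/r}$ points of $\RR^{N'}$ that give error at most $\eps/2$ for every admissible $F:\RR^{N'}\to\RR$ with $[F]_r\le1$. Fix such an $F$, and write $c_U=\sup|\partial_UF|$.

\smallskip
(B) {\em Binary digits.} Let $\omega$ be uniform on $(0,1)$. Let $\omega^{(l)}$ be the midpoint of the dyadic interval of length $2^{-l}$ that contains $\omega$, and put $z^{(l)}=\Phi^{-1}(\omega^{(l)})$. Then $z^{(0)}=0$, and $z^{(l)}$ depends only on the first $l$ binary digits of $\omega$.

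The distribution function $\Phi_l$ of $z^{(l)}$ is $\Phi$ rounded to a nearest multiple of $2^{-l}$. Since $\Phi(-|s|)\le\frac12e^{-s^2/2}$,
$$|\Phi_l(s)-\Phi(s)|\le\min\{2^{-l-1},\Phi(-|s|)\}\le2^{-l/2-1}e^{-s^2/4}.$$
Both $z^{(l)}$ and $\Phi^{-1}(\omega)$ are nondecreasing in $\omega$, so their $L^1$ distance equals $\int|\Phi_l-\Phi|$. Therefore
\begin{equation}\label{round}
E|z^{(l)}-\Phi^{-1}(\omega)|\le2\cdot2^{-l/2},\qquad E|z^{(l)}-z^{(l-1)}|\le5\cdot2^{-l/2}.
\end{equation}

\smallskip
(C) {\em One block of coordinates.} Let $K\ge1$. An $N'\times K$ array of bits defines $z_j^{(0)},\ldots,z_j^{(K)}$ through its $j$-th row. Take a set $Y\subseteq\{1,\ldots,N'\}$. Evaluate $F$ with $z_j^{(K)}$ in the coordinates $j\in Y$ and with arbitrary fixed values in the other coordinates. We claim that, if $E'$ refers to an $(N'K,2K)$-list, then
\begin{equation}\label{block}
|E'F-EF|\le3\cdot2^{-K/4}\sum_{U\subseteq Y,\ 1\le|U|\le K+1}27^{|U|}c_U .
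\end{equation}

We may assume that $Y=\{1,\ldots,u\}$. Let $I_{j,l}$ be the operation of substituting $z_j^{(l)}$ for the $j$-th argument. Put $\Delta_{j,0}=I_{j,0}$ and $\Delta_{j,l}=I_{j,l}-I_{j,l-1}$ for $l\ge1$. In $I_{1,K}\cdots I_{u,K}F$, replace $I_{j,K}$ by $\sum_{l_j=0}^K\Delta_{j,l_j}$ successively for $j=1,2,\ldots,u$, but stop expanding a term as soon as $l_1+\cdots+l_j>K$.

This writes the value of $F$ as a sum of terms $F_{\bm l}$ with distinct labels $\bm l\in\{0,\ldots,K\}^u$, the label of a stopped term being padded with zeros. Let $|\bm l|=\sum_jl_j$. A fully expanded term that was not stopped has $|\bm l|\le K$ and depends on at most $K$ bits. A stopped term has $K<|\bm l|\le2K$. In both cases the support $U$ of $\bm l$ has at most $K+1$ elements.

The term $F_{\bm0}$ is constant. Every other term is a mixed difference of $F$ in the coordinates of $U$, so
$$|F_{\bm l}|\le W_{\bm l}:=c_U\prod_{j\in U}|z_j^{(l_j)}-z_j^{(l_j-1)}| .$$
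The majorant $W_{\bm l}$ depends on at most $2K$ bits, even when $F_{\bm l}$ depends on many more. By (\ref{round}), $EW_{\bm l}\le c_U5^{|U|}2^{-|\bm l|/2}$.

Now apply (\ref{nn}). If $|\bm l|\le K$, then $|E'F_{\bm l}-EF_{\bm l}|\le2^{-2K}EW_{\bm l}$. If $|\bm l|>K$, then $|E'F_{\bm l}-EF_{\bm l}|\le E'W_{\bm l}+EW_{\bm l}\le3EW_{\bm l}$. In either case
$$|E'F_{\bm l}-EF_{\bm l}|\le3\cdot2^{-K/4}c_U5^{|U|}2^{-|\bm l|/4}.$$
Summing over the labels and using $5\sum_{l\ge1}2^{-l/4}<27$ proves (\ref{block}).

\smallskip
(D) {\em All coordinates.} Let $L$ be the least power of two with $L\ge27/r$, and let $K=\lceil4\log_2(14L/\eps)\rceil$. A string from an $(N'\log_2L,(K+1)\log_2L)$-list defines a coloring $\chi:\{1,\ldots,N'\}\to\{1,\ldots,L\}$. A given set $U$ with $|U|\le K+1$ lies in a given color class with probability at most $2L^{-|U|}$.

Independently of $\chi$ and of each other, choose $L$ arrays from the $(N'K,2K)$-list. The $j$-th coordinate of our point is $z_j^{(K)}$, read from the array numbered $\chi(j)$.

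Fix $\chi$ and replace the $L$ arrays, one at a time, by arrays of independent uniform bits. At each replacement, condition on the other arrays and apply (\ref{block}) to the corresponding color class. After averaging over $\chi$, the total change in the expectation of $F$ is at most
$$3\cdot2^{-K/4}\cdot L\cdot2\sum_{U\ne\emptyset}(27/L)^{|U|}c_U\le6L\,2^{-K/4}.$$
The coordinates are now independent copies of $z^{(K)}$. By (\ref{round}), replacing them by standard normal variables changes the expectation by at most
$$2\cdot2^{-K/2}\sum_jc_{\{j\}}\le2\cdot2^{-K/2}/r\le L\,2^{-K/4}.$$
The total error is at most $7L\,2^{-K/4}\le\eps/2$.

Since $\log N'=O(K)$, there are $2^{O(K\log L)}$ colorings and $2^{O(K)}$ choices for each array. This gives $2^{O(KL)}\le(r\eps)^{-C/r}$ points, as required in (A). To compute the $j$-th coordinate of a point of $\Xi$, one reads $\pi(j)$, then $\chi(\pi(j))$, then $K$ bits of one array, and applies $\Phi^{-1}$. This is within the stated cost. Q.E.D.

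\end{document}
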